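# Comparing Large Covariance Matrices with Arbitrarily Accurate Size under Weak Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Tests for the equality of two large covariance matrices are used in genomics to find gene sets whose co-regulation changes with the biological state. Chang, Zhou, Zhou and Wang showed that a bootstrap $L_\infty$-type test has size $\alpha+o(1)$, whatever the dependence among the $p$ genes. We construct a randomized modification whose size is $\alpha+O(n^{-A})$, where $n$ is the sample size and $A$ is any prescribed number. It needs only $4+\varepsilon$ marginal moments, however large $A$ is. It allows $p$ to grow faster than any power of $n$, uses no condition on the dependence or smoothness of the data, and keeps the same detection boundary for sparse alternatives. We also determine when this accuracy is free. Under polynomial moments, tests of every order of accuracy can agree asymptotically with the bootstrap test if and only if its limiting rejection region is noise sensitive. This is impossible in fixed dimension. It holds, for example, when the genes form independent sets of size at most $p^{1/2-\varepsilon}$.

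## 1. Introduction

A disease can change the way genes vary together without changing their mean expression. Detecting such a change means comparing two covariance matrices whose dimension $p$ may far exceed the sample sizes $n$ and $m$. Expression data tend to have heavy tails and complicated dependence. We ask how closely the size of a test can match its nominal level when little is assumed about either.

Schott (2007) and Li and Chen (2012) proposed quadratic statistics aimed at dense alternatives; see also Shu and Zhu (2026). For sparse alternatives, Cai et al. (2013) used the largest standardized difference between sample covariances, calibrated by an extreme value law. Chang et al. (2017) calibrated the same statistic by a multiplier bootstrap and so removed all structural assumptions. Their Theorem 1 states that the size tends to $\alpha$ in two settings: with $2r\ge8$ marginal moments and $p=O(n^{r/2-1-\varepsilon})$, or with sub-Gaussian marginals and $\log p=o(n^{1/7})$.

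Much more is now known about maxima of sums. Under arbitrary covariance and light tails, Gaussian approximation has error $n^{-1/2}$ up to logarithms (Lopes and Masini, 2026; Chernozhukov et al., 2026), and the latter paper proves matching lower bounds. Su and Zhao (2026) found the sharp dimension range for Studentized means under marginal moments. Faster rates have required further assumptions. Koike (2024) obtained coverage errors near $n^{-1}$ for nondegenerate covariance matrices, and observed that high dimension can improve accuracy. Das (2026) reached $n^{-2}\log^6(np)$ for the two-sided maximum, using six moments, a bounded spectrum and a Cramér condition. He also showed that an Edgeworth expansion for summands with $r$ moments has, in general, a remainder of order at least $n^{-(r/2-1)}$. Along this route, each further order of accuracy costs further moments.

We show that this cost can be avoided. For every integer $q$ we give a test whose size error is at most $n^{-q(r/2-1)+o(1)}$, with $2r>4$ moments and arbitrary dependence (Theorem 1). The test agrees with that of Chang et al. with probability tending to one whenever the limiting rejection region is *noise sensitive*, in the sense of Benjamini et al. (1999) (Theorem 2). Conversely, without noise sensitivity, no test that agrees with theirs can exceed some fixed polynomial accuracy (Theorem 3). To our knowledge, this link between size accuracy and noise sensitivity is new.

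Several ingredients are borrowed. Leave-one-out sums with mean zero go back to Hoeffding (1977), and *Leave-one-out testing by betting* (2027) uses them for exact tests of a bounded mean. Romano and Wolf (2000) combined finite-sample validity with efficiency for that problem. We use the smooth maximum of Chernozhukov et al. (2013) and the solution of Stein's equation due to Barbour (1990) and Götze (1991). Clipping before Gaussian approximation appears in Kock and Preinerstorfer (2025), and our telescoping correction is in the spirit of Robins et al. (2008). Our flattening step combines Richardson extrapolation with an iterated truncation like that of de Leeuw et al. (1977). The converse uses rare outliers, as in Bahadur and Savage (1956).

Section 2 describes the test and states its properties. Section 3 verifies noise sensitivity for block dependence, and Section 4 discusses limitations. All proofs are in Section 5.

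## 2. The new testing procedure

### 2.1 The $L_\infty$-statistic

We observe independent i.i.d. samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ in $\mathbb R^p$. They have unknown means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$, and we test $H_0:\Sigma_1=\Sigma_2$. The $d=p(p+1)/2$ distinct entries are indexed by $a=(k,\ell)$ with $k\le\ell$. For a vector or array, $|\cdot|_\infty$ is the largest absolute entry and $|\cdot|_1$ is the sum of the absolute entries.

Let $C_1$ be the covariance matrix of the $d$ products $(X_k-\mu_{1k})(X_\ell-\mu_{1\ell})$, and define $C_2$ likewise from $Y$. Put
$$
v_a^2=\frac{C_{1,aa}}n+\frac{C_{2,aa}}m,\qquad
\theta_a=\frac{\sigma_{1,a}-\sigma_{2,a}}{v_a},\qquad
\Gamma_{ab}=\frac{C_{1,ab}/n+C_{2,ab}/m}{v_av_b}.
$$
Let $G\sim N(0,\Gamma)$, and let $c^*$ be the upper $\alpha$-quantile of $|G|_\infty$.

Replacing the two population laws by the empirical laws turns $|\theta|_\infty$ into the statistic $\widehat T_{\max}$, and $c^*$ into the multiplier bootstrap critical value $c_\alpha$. The test of Chang et al. (2017) is $\Psi_\alpha=I(\widehat T_{\max}>c_\alpha)$.

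### 2.2 A new testing procedure

Clipping makes the data bounded, but it moves the covariance difference by a small unknown amount. We shall build a rejection probability whose null expectation involves this amount only through its $q$th power.

The inputs are an order $q\ge1$, a clipping level $\tau$ specified in Section 2.3, and a sequence $b_n\to\infty$ that may grow arbitrarily slowly. Set
$$
L=\log(pn),\quad \omega=\min(L,n/L^7)^{1/10},\quad \phi=\omega L^{1/2},\quad\beta=\phi L,\quad n_0=\lfloor n/(\omega L^2)\rfloor .
$$
Remove $q+3$ folds of size $n_0$ from each sample. The remaining *main samples* have sizes $n'$ and $m'$. Sample covariances below are the unbiased ones.

Let $\lambda(t)=\bar\alpha/(\bar\alpha+t)$, where $\bar\alpha=\min(\alpha,1-\alpha)$. Then
$$
y\in[-\alpha-t,\,1-\alpha+t]\quad\Longrightarrow\quad\lambda(t)\,y\in[-\alpha,1-\alpha].\tag{2.1}
$$

**(I) Clip.** Divide fold 1 of the first sample into $\lceil\omega L\rceil$ equal groups, discarding any remainder. For gene $k$, let $\hat\mu_k$ be the median of the group means and $\hat\varsigma_k^2$ the median of the group variances. For every other observation, let $Z_{ik}$ be $X_{ik}-\hat\mu_k$ clipped to $[-\tau^{1/2}\hat\varsigma_k,\tau^{1/2}\hat\varsigma_k]$. Obtain $Z'_{ik}$ from the second sample in the same way.

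**(II) Standardize.** From fold 2, compute the sample covariance matrices $\widehat C_1,\widehat C_2$ of the product vectors $(Z_{ik}Z_{i\ell})$ and $(Z'_{ik}Z'_{i\ell})$. Let $\hat v_a^2$ be the diagonal entries of $\widehat C_1/n'+\widehat C_2/m'$, and let $\widehat\Gamma$ be the corresponding correlation matrix. Put
$$
U_{ia}=\frac{Z_{ik}Z_{i\ell}}{\hat v_a},\qquad V_{ia}=\frac{Z'_{ik}Z'_{i\ell}}{\hat v_a},\qquad
R_a=\frac{\bar Z_k^{(3)}\bar Z_\ell^{(4)}-\bar Z_k'^{(3)}\bar Z_\ell'^{(4)}}{\hat v_a}.
$$
Here $i$ runs over the main samples, and the bars denote averages over folds 3 and 4.

For $1\le j<q$, let $\widehat\Theta_{j,a}$ be the difference between the sample covariances of $(Z_k,Z_\ell)$ and $(Z'_k,Z'_\ell)$ in fold $j+4$, divided by $\hat v_a$. Put $\widetilde\Theta_j=\widehat\Theta_jI(|\widehat\Theta_j|_\infty\le L^2)$.

**(III) Smooth and flatten.** Let $\widehat G\sim N(0,\widehat\Gamma)$. Write $\mathbb E_G$ for integration over $\widehat G$ alone, and $\|g\|_s=\{\mathbb E_G|g(\widehat G)|^s\}^{1/s}$. Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
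$$
F(x)=\beta^{-1}\log\sum_a2\cosh(\beta x_a),\qquad f_c(x)=\chi[\phi\{F(x)-c\}].
$$
Let $\hat c$ be the smallest solution of $\mathbb E_Gf_c(\widehat G)=\alpha$. Put $f=f_{\hat c}$ and $f_+=f_{\hat c+b_n/2}$. If $q\le2$, set $g^*=f-\alpha$ and go to (IV).

If $q\ge3$, define
$$
\mathcal Pg(x)=\mathbb E_Gg\Big(\frac{x+\sqrt3\,\widehat G}2\Big),\qquad
\mathcal T=\mathrm{Id}-\prod_{j=0}^{q-1}(\mathrm{Id}-2^j\mathcal P),\qquad K_q=\prod_{j=0}^{q-1}(1+2^j).
$$
Fix a smooth odd $\psi$ with bounded derivatives such that $\psi(t)=t$ on $[0,1]$ and $0\le\psi(t)\le\min(t,2)$ for $t\ge0$. Given a function $g$, let
$$\delta(g)=\max(6K_q\|\mathcal Tg\|_4,\ 1/\log n),\qquad \delta_t=2^{-t}\delta(g).$$
Starting from $g_0=g$, and with $t_*=\lceil\log_2\log n\rceil$, define
$$
u_t=\delta_t\,\psi(\mathcal Tg_t/\delta_t),\qquad g_{t+1}=\mathcal Tg_t-u_t,\qquad
\mathrm{Fl}(g)=g-\sum_{t=0}^{t_*}u_t.\tag{2.2}
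$$
The function $\mathrm{Fl}(g)$ is everywhere within $4\delta(g)$ of $g$. We shall see that its derivatives of order below $q$ have Gaussian mean almost zero. Apply this map twice:
$$
\begin{aligned}
g^{(1)}&=\lambda\{4\delta(f-\alpha)\}\,\mathrm{Fl}(f-\alpha),\\
g^{(2)}&=f_+\,(1-\alpha-g^{(1)}),\\
g^*&=\lambda\{4\delta(g^{(2)})\}\,\{g^{(1)}+\mathrm{Fl}(g^{(2)})\}.
\end{aligned}
$$
By (2.1), the functions $g^{(1)}$, $g^{(1)}+g^{(2)}$ and $g^*$ take values in $[-\alpha,1-\alpha]$.

**(IV) Jackknife.** Put $h_0=g^*$ and
$$
h_{j+1}(x)=\int_0^1\mathbb E_G\nabla h_j\big(tx+\sqrt{1-t^2}\,\widehat G\big)\,dt .
$$
Thus $h_j$ is an array with $j$ indices. A dot denotes contraction of the last index with a vector, and square brackets denote contraction of all indices.

For $0\le j\le q$, let $S_j=\bar U-\bar V$ be computed from the first $n'-j$ and $m'-j$ main observations. Let $S_j^{(i,l)}$ be the same difference of averages with $U_i$ and $V_l$ also left out. For $j<q$ put
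$$
e_j=\frac1{(n'-j)(m'-j)}\sum_{i=1}^{n'-j}\sum_{l=1}^{m'-j}h_{j+1}(S_j^{(i,l)})\cdot(U_i-V_l-R)-h_j(S_j),
$$
and define
$$
W=g^*(S_0)+e_0+\sum_{j=1}^{q-1}e_j[\widetilde\Theta_1,\dots,\widetilde\Theta_j].\tag{2.3}
$$

**(V) Decide.** Reject $H_0$ with probability $\varphi$, where $\varphi$ is $\alpha+\lambda(1/\omega)W$ clipped to $[0,1]$. If an earlier step is undefined, take $\varphi=\alpha$. We write $\Phi_{q,\alpha}\in\{0,1\}$ for the decision.

### 2.3 Theoretical properties

Let $\xi_k$ be the $k$th coordinate of an observation, standardized to mean zero and variance one. The following conditions refer to both populations and to all $k,\ell$. The constants are positive and do not depend on $n,m,p$.

- **(C1)** $\mathbb E|\xi_k|^{2r}\le K$ for some $r>2$.
- **(C2)** $\mathbb E\exp(\kappa\xi_k^2)\le K$.
- **(C3)** $\operatorname{var}(\xi_k\xi_\ell)\ge c$.
- **(C4)** The ratios $n/m$ and $m/n$ are bounded.

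Each follows from the condition with the same label in Chang et al. (2017), who take $r\ge4$. We consider two regimes.

- **(P)** Condition (C1) holds, $\log L=o(\log n)$, and $q$ is any fixed order. We take $\tau=n^{1/2}/\Lambda$, where $\Lambda=\exp\{(\log n\log L)^{1/2}\}$.
- **(E)** Condition (C2) holds and $\log p=o(n^{1/7})$. We take $q=1$ and $\tau=\omega L$.

**Theorem 1.** *Suppose that (C3) and (C4) hold. In regime (P),*
$$
|\mathbb P_{H_0}(\Phi_{q,\alpha}=1)-\alpha|\le n^{-q(r/2-1)+o(1)}.
$$
*In regime (E), the left side is $O\{(pn)^{-A}\}$ for every $A$. Both bounds are uniform over $\alpha\in(0,1)$ and over all null distributions satisfying the conditions with given constants.*

**Remark 1.** The two regimes contain both settings of Theorem 1 of Chang et al. Since $q$ is arbitrary, any polynomial accuracy is available as soon as $r>2$. The data may be discrete, and $\Sigma_1$, $\Sigma_2$ and $\Gamma$ may be singular.

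**Remark 2.** No such bound holds for $\Psi_\alpha$ itself. Let $n=m$, and let all coordinates of each observation equal one Bernoulli$(1/4)$ variable. With probability of order $n^{-1/2}$ the samples contain equally many ones, and then $\widehat T_{\max}=0$. Letting $\alpha\uparrow1$ shows that the uniform size error of $\Psi_\alpha$ is at least of order $n^{-1/2}$.

A test that ignores the data has exact size, so Theorem 1 must be accompanied by a statement on power. Let $G'=(G+\sqrt3\,G'')/2$, where $G''$ is an independent copy of $G$. The relevant condition is noise sensitivity:

- **(C5)** $\mathrm{St}(\Gamma):=\operatorname{cov}\{I(|G|_\infty>c^*),\,I(|G'|_\infty>c^*)\}\to0$.

In words, under $H_0$ one half of the data tells us asymptotically nothing about the decision based on all of it.

**Theorem 2.** *Fix $\alpha$, and suppose that (C3) and (C4) hold in regime (P) or (E). The hypothesis $H_0$ may be true or false.*

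*(i) Under arbitrary dependence,*
$$\mathbb P(\Phi_{q,\alpha}=1)\ge\mathbb P(|G+\theta|_\infty>c^*+b_n)-o(1).$$
*In particular, if $b_n=o\{(\log p)^{1/2}\}$ and $\gamma>2$, the power tends to one uniformly over $|\theta|_\infty\ge\gamma(\log p)^{1/2}$.*

*(ii) If $q\le2$ or (C5) holds, then $\mathbb P(\Phi_{q,\alpha}=1)=\mathbb P(|G+\theta|_\infty>c^*)+o(1)$.*

*(iii) In the setting of (ii), suppose that the regime is (E) or that $p=O(n^{r/2-1-\varepsilon})$ for some $\varepsilon>0$. Then $\mathbb P(\Phi_{q,\alpha}\ne\Psi_\alpha)\to0$.*

The alternatives in (i) are those of Theorem 2 of Chang et al. Part (ii) applies to dimensions well beyond the polynomial range of their theorem. The next result shows that (C5) is needed by every procedure, not only by ours.

**Theorem 3.** *Fix $\alpha$. Consider a sequence of null distributions satisfying (C1), (C3) and (C4) with $p=O(n^{r/2-1-\varepsilon})$, and suppose that (C5) fails. Then there is $A<\infty$ with the following property.*

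*Let a sequence of possibly randomized tests have size $\alpha+O(n^{-A})$ uniformly over the null distributions satisfying (C1) and (C3) with constants $2K$ and $c/2$. Then, under the given sequence, its probability of disagreeing with $\Psi_\alpha$ does not tend to zero.*

Thus, in the polynomial setting of Chang et al., the test $\Psi_\alpha$ has asymptotically equivalent versions of every order of accuracy if and only if (C5) holds.

## 3. Application to gene sets with block dependence

Condition (C5) fails for fixed $p$, because $\mathrm{St}$ is then a positive continuous function on the compact set of correlation matrices. In high dimensions it tolerates substantial dependence.

**Proposition 1.** *Condition (C5) holds if $p\to\infty$ and $\max_a\sum_b|\Gamma_{ab}|\le d^{1/2-\varepsilon}$ for some $\varepsilon\in(0,1/2)$.*

Suppose that in each population the genes fall into independent sets of at most $p^{1/2-\varepsilon}$ genes, with arbitrary dependence inside each set. Two products $\xi_k\xi_\ell$ and $\xi_{k'}\xi_{\ell'}$ are uncorrelated unless they involve the same pair of sets. Each row of $\Gamma$ therefore has at most $2p^{1-2\varepsilon}$ nonzero entries, and the proposition applies. Blocks of polynomial size are the kind of structure that motivated Chang et al.

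For normal data with gene correlations $\rho_{k\ell}$, the covariance of the two products is $\rho_{kk'}\rho_{\ell\ell'}+\rho_{k\ell'}\rho_{\ell k'}$. It then suffices that $\max_k\sum_\ell|\rho_{k\ell}|\le p^{1/2-\varepsilon}$ in both populations.

## 4. Conclusion and discussion

With slightly more than four moments, equality of two large covariance matrices can be tested with any polynomial accuracy in the size. Under arbitrary dependence, the loss of power is at most that caused by adding a slowly growing constant to the critical value. Under noise sensitivity there is no asymptotic loss.

These results describe what is attainable. The test is randomized, requires nested Gaussian integrals and has asymptotic tuning constants, and we make no claim about its performance in small samples. We have not enlarged the range $\log p=o(n^{1/7})$ under (C2). It would be interesting to find the best accuracy when $q$ grows with $n$, and to obtain a version that is cheap to compute.

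## 5. Supplementary Materials: proofs

Throughout, $n$ is large and $A$ is an arbitrary fixed number. An event is *overwhelming* if it has probability $1-O\{(pn)^{-A}\}$. Constants $C$ may depend on $A$, $q$ and the constants in the conditions. In Sections 5.1–5.3, no bound depends on $\alpha$. In regime (E) we put $r=4$, since (C2) implies (C1).

We use the following results.

**(F1) Bernstein's inequality.** Consider an average of $N$ i.i.d. variables bounded by $B$, with variance at most $V$. With probability at least $1-2e^{-x}$, it is within $(2Vx/N)^{1/2}+2Bx/N$ of its mean.

**(F2) Hypercontractivity** (Nelson, 1973). We have $\|\mathcal Pg\|_4\le\|g\|_2$. Also, if $G_\rho=\rho G+(1-\rho^2)^{1/2}G''$ with $\rho\in[0,1]$, then $\mathbb E|u(G)w(G_\rho)|\le\|u(G)\|_{1+\rho}\|w(G)\|_{1+\rho}$. Singular covariance matrices are covered by writing the vector as a linear image of a standard one.

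**(F3) Nazarov's inequality** (Chernozhukov et al., 2017, Lemma A.1). Let $H$ be Gaussian in $\mathbb R^D$, with any mean and with variances at least $1/2$. Then $|H|_\infty$ falls in any given interval of length $t$ with probability at most $Ct\{\log(2D)\}^{1/2}$.

**(F4) Central limit theorem** (Chernozhukov et al., 2017, Proposition 2.1). Let $x_1,\dots,x_N\in\mathbb R^D$ be independent and centered. Suppose that, for all $a$ and some $B\ge1$,
$$N^{-1}\sum_i\mathbb Ex_{ia}^2\ge\tfrac12,\qquad N^{-1}\sum_i\mathbb E|x_{ia}|^{2+s}\le B^s\ \ (s=1,2),\qquad \max_i\mathbb Ee^{|x_{ia}|/B}\le2.$$
Then $N^{-1/2}\sum_ix_i$ and the centered Gaussian vector with the same covariance give every rectangle the same probability, up to $C\{B^2\log^7(DN)/N\}^{1/6}$.

### 5.1 Clipping and concentration

Let $\eta=(\omega L/n_0)^{1/2}$. Let $\varpi$ be the largest value of $\mathbb P(|\xi_k|>\tau^{1/2}/2)$ over genes and populations. Then $\varpi\le n^{-r/2+o(1)}$ in (P), and $\varpi\le Ke^{-\kappa\omega L/4}$ in (E). For $s=1,2,3$ define
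$$
\epsilon_s=1/\Lambda\ \text{ in (P)},\qquad \epsilon_s=1/(\omega^2\phi\beta^{s-1})\ \text{ in (E)}.
$$
In both regimes $\omega\to\infty$. In (P) we have $\Lambda=n^{o(1)}$, while $L$ and $\exp\{(\log\log n)^2\}$ are $\Lambda^{o(1)}$. In (E) we have $L^{7/2}n^{-1/2}\le\omega^{-5}$. Substitution gives
$$
\begin{gathered}
n^{1/2}\eta^2\le C\epsilon_1,\qquad \tau^{(3-r)_+}+L\tau^3/n\le Cn^{1/2}\epsilon_3,\\
\eta+\varpi^{1-2/r}+L\tau^2/n_0+(L\tau^{(4-r)_+}/n_0)^{1/2}\le C\epsilon_2,
\end{gathered}\tag{5.1}
$$
and
$$
\varpi\le1/n,\qquad\beta\tau n^{-1/2}\to0,\qquad\epsilon_1+n^{1/2}\varpi^{1-1/r}=o(L^{-1/2}),\qquad\epsilon_2=o(L^{-2}).\tag{5.2}
$$

Let $\mathcal F$ be generated by folds 1 and 2, and put
$$
\Theta_a=\{\operatorname{cov}(Z_k,Z_\ell\mid\mathcal F)-\operatorname{cov}(Z'_k,Z'_\ell\mid\mathcal F)\}/\hat v_a ,
$$
for observations outside those folds. By construction,
$$
\mathbb E(U_i-V_l-R\mid\mathcal F)=\mathbb E(\widehat\Theta_j\mid\mathcal F)=\Theta.\tag{5.3}
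$$
Let $\widetilde\Gamma_j$ be the sample covariance matrix of $U_1,\dots,U_{n'-j}$ divided by $n'-j$, plus the corresponding matrix for the $V_l$.

**Lemma 1.** *There is an overwhelming event $\mathcal E\in\mathcal F$ on which the following hold.*

*(a) The vectors $U_i,V_l,R,\widehat\Theta_j$ have entries bounded by $Cn^{1/2}\tau$, and $|\mathbb E(R\mid\mathcal F)|_\infty\le C\epsilon_1$. Moreover,*
$$
\max_a\Big|\frac{\hat v_a}{v_a}-1\Big|+|\widehat\Gamma-\Gamma|_\infty=o(L^{-2}),\qquad
\max_a\Big|\frac{\hat v_a}{v_a}\Theta_a-\theta_a\Big|\le Cn^{1/2}\varpi^{1-1/r}.
$$

*(b) With overwhelming conditional probability, for all $j<q$ for which the quantities are defined,*
$$
|R|_\infty\le C\epsilon_1,\qquad|\widetilde\Gamma_j-\widehat\Gamma|_\infty\le C\epsilon_2,\qquad|\widehat\Theta_j-\Theta|_\infty\le L^2/2,
$$
$$
\max_a\Big(\sum_i|U_{ia}|^3+\sum_l|V_{la}|^3\Big)\le Cn^3\epsilon_3 .
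$$

*Proof.* We treat the first sample and write $\sigma_k^2=\sigma_{1,kk}$. The second sample is identical.

The group sizes in (I) diverge. By Chebyshev's inequality, each group mean is within $C\eta\sigma_k$ of $\mu_{1k}$ with probability at least $7/8$. Likewise, each group variance lies in $[\sigma_k^2/2,2\sigma_k^2]$ with probability at least $7/8$. By Hoeffding's inequality, all the medians satisfy these bounds outside an event of probability $2pe^{-\omega L/4}$. Condition on such a fold 1.

Put $z_k=Z_k/\sigma_k$. Then $z_k=\xi_k+\nu_k-\zeta_k$, where $\nu_k$ is constant and
$$
|\nu_k|\le C\eta,\qquad|\zeta_k|\le(|\xi_k|+1)I(|\xi_k|>\tau^{1/2}/2),\qquad|z_k|\le\min\{(2\tau)^{1/2},|\xi_k|+1\}.
$$
For $s\le4$, Hölder's inequality gives $\mathbb E|\zeta_k|\prod_{i<s}(|\xi_{k_i}|+1)\le C\varpi^{1-s/(2r)}$. Hence
$$
|\mathbb Ez_k|\le C\eta,\qquad|\operatorname{cov}(z_k,z_\ell)-\operatorname{cov}(\xi_k,\xi_\ell)|\le C\varpi^{1-1/r}.\tag{5.4}
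$$
By (5.1), the mixed moments of $z$ and $\xi$ of orders two and four also differ by at most $C\epsilon_2$.

Now apply (F1) with $x=CL$ and a union bound to averages over $N\ge n_0$ observations. Products of one or two coordinates of $z$ have bounded variance. Products of four have variance at most $C\tau^{(4-r)_+}$. Finally, $\mathbb Ez_k^6\le C\tau^{(3-r)_+}$ and $\operatorname{var}(z_k^6)\le(2\tau)^3\mathbb Ez_k^6$. By (5.1), with overwhelming probability,
$$
\begin{aligned}
&\text{averages of products of one or two coordinates are within }C(L/N)^{1/2}\text{ of their means;}\\
&\text{averages of products of four coordinates are within }C\epsilon_2\text{ of their means;}\\
&\text{main-sample averages of }z_k^6\text{ are at most }Cn^{1/2}\epsilon_3.
\end{aligned}\tag{5.5}
$$

Let $\mathcal E$ require the bounds on the medians and the first two lines of (5.5) for fold 2, in both samples. Conditions (C3) and (C4) give $\sigma_k\sigma_\ell/v_a\le Cn^{1/2}$. Also $n'/n$ and $m'/m$ are $1-o(L^{-2})$. The bounds for $\hat v$ and $\widehat\Gamma$ follow, and (5.4) and the bound on $|z_k|$ give the rest of (a).

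Part (b) follows from (5.4) and (5.5) for the remaining folds and the main samples. In particular, $|R|_\infty\le Cn^{1/2}\eta^2$ and $|\widehat\Theta_j-\Theta|_\infty\le C(nL/n_0)^{1/2}\le L^2/2$. ∎

### 5.2 Smoothing and flattening

For a smooth scalar or array-valued function $h$ on $\mathbb R^d$, define
$$
[h]_j=\sup_x\sum\ \sup_{|y|_\infty\le1/\beta}|\partial_{a_1}\cdots\partial_{a_j}h(x+y)|,
$$
where the sum runs over $a_1,\dots,a_j$ and the entries of $h$. Differentiation under the expectation gives
$$
[\mathcal Pg]_j\le[g]_j,\qquad[h_{i+1}]_j\le[h_i]_{j+1},\qquad\text{and so}\qquad[h_i]_j\le[g^*]_{i+j}.\tag{5.6}
$$

**Lemma 2.** *For each $j\ge1$, $[f_c]_j\le C_j\phi\beta^{j-1}$. Moreover,*
$$
I(|x|_\infty\ge c+1/\phi)\le f_c(x)\le I(|x|_\infty>c-2/\phi).\tag{5.7}
$$

*Proof.* Inequality (5.7) follows from $0\le F(x)-|x|_\infty\le\beta^{-1}\log(2d)\le2/\phi$.

Put $\pi_a(x)=\cosh(\beta x_a)/\sum_b\cosh(\beta x_b)$. Consider the random vector that equals plus or minus the $a$th basis vector with probability proportional to $e^{\pm\beta x_a}$. The derivatives of $F$ of order $j$ are $\beta^{j-1}$ times its joint cumulants. A joint moment vanishes unless all its indices equal some $a$, and it is then at most $\pi_a(x)$ in absolute value.

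Use the moment formula for cumulants, the chain rule and $\phi\le\beta$. They bound $|\partial_{a_1}\cdots\partial_{a_j}f_c(x)|$ by $C_j\phi\beta^{j-1}$ times a sum over partitions of $\{1,\dots,j\}$. The term of a partition is a product over its blocks. A block contributes $\pi_a(x)$ if all its indices equal $a$, and zero if they are not all equal. Each term sums to one over $a_1,\dots,a_j$. Finally, $\pi_a(x+y)\le e^2\pi_a(x)$ when $|y|_\infty\le1/\beta$. ∎

**Lemma 3.** *In regime (P), $[g^*]_j\le\Lambda^{o(1)}$ for $j\le q+2$, and $|\mathbb E_G\nabla^jg^*(\widehat G)|_1\le\Lambda^{o(1)}/n$ for $0\le j<q$. If $q\le2$, these expectations vanish in both regimes.*

*Proof.* For $q\le2$, use Lemma 2, the choice of $\hat c$ and the fact that $\nabla f$ is odd.

Let $q\ge3$, and put $\mathcal N(g)=\max_{1\le j\le q+2}[g]_j^{1/j}$. This functional is subadditive. By Leibniz's rule, $\mathcal N(g\tilde g)\le\mathcal N(g)+\mathcal N(\tilde g)$ when $|g|,|\tilde g|\le1$. It therefore suffices to prove both claims for $\mathrm{Fl}(g)$, assuming $|g|\le1$ and $\mathcal N(g)\le\Lambda^{o(1)}$. We may then take $g=f-\alpha$ and $g=g^{(2)}$ in turn.

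*Smoothness.* The operator $\mathcal T$ is a linear combination of $\mathcal P,\dots,\mathcal P^q$ whose coefficients have absolute sum at most $K_q$. Hence $\mathcal N(\mathcal Tg_t)\le K_q\mathcal N(g_t)$ and $|g_t|\le K_q^t$. Since $\delta_t\ge2^{-t}/\log n$, the chain rule gives
$$
\mathcal N(u_t)+\mathcal N(g_{t+1})\le C\,2^t(\log n)\,\mathcal N(g_t).
$$
Over $t\le t_*$, the accumulated factor is $\exp\{O((\log\log n)^2)\}=\Lambda^{o(1)}$. This proves the first claim. It also gives $[g_{t_*+1}]_j\le\Lambda^{o(1)}$ for $0\le j\le q+2$.

*Flatness.* For any bounded $u$ with bounded derivatives,
$$\mathbb E_G\nabla^j\mathcal Pu(\widehat G)=2^{-j}\,\mathbb E_G\nabla^ju(\widehat G).$$
For $j<q$, the operator $\mathrm{Id}-\mathcal T$ contains the factor $\mathrm{Id}-2^j\mathcal P$. Therefore $\mathbb E_G\nabla^j(u-\mathcal Tu)(\widehat G)=0$. By (2.2),
$$
\mathrm{Fl}(g)=\sum_{t=0}^{t_*}(g_t-\mathcal Tg_t)+g_{t_*+1},
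$$
so only $g_{t_*+1}$ contributes to the expectations in question.

Put $y_t=\|\mathcal Tg_t\|_4$. Since $|g_{t+1}|\le|\mathcal Tg_t|\,I(|\mathcal Tg_t|>\delta_t)\le|\mathcal Tg_t|^2/\delta_t$, fact (F2) gives
$$
y_{t+1}\le K_q\|g_{t+1}\|_2\le K_qy_t^2/\delta_t .
$$
Thus $x_t=2K_qy_t/\delta_t$ satisfies $x_{t+1}\le x_t^2$ and $x_0\le1/3$. Consequently $x_{t_*}\le3^{-\log n}\le1/n$. By Markov's inequality, the set $\{|\mathcal Tg_{t_*}|\ge\delta_{t_*}\}$ has Gaussian measure at most $1/n$. Outside this closed set, $g_{t_*+1}$ and all its derivatives vanish. Hence $|\mathbb E_G\nabla^jg_{t_*+1}(\widehat G)|_1\le[g_{t_*+1}]_j/n$. ∎

### 5.3 Proof of Theorem 1

**Lemma 4.** *On the events of Lemma 1, $|W-g^*(S_0)|\le1/\omega$, whether or not $H_0$ holds.*

*Proof.* Differentiate $\mathbb E_Gh_j(tx+\sqrt{1-t^2}\,\widehat G)$ in $t$, integrate by parts in $\widehat G$, and integrate over $t\in(0,1)$. This gives Stein's equation
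$$
h_{j+1}(x)\cdot x-\nabla h_{j+1}(x):\widehat\Gamma=h_j(x)-\mathbb E_Gh_j(\widehat G),\tag{5.8}
$$
where the colon contracts the last two indices. The definition of $h_{j+1}$ also gives $\mathbb E_G\nabla^ih_{j+1}(\widehat G)=\mathbb E_G\nabla^{i+1}h_j(\widehat G)/(i+1)$. By iteration,
$$\mathbb E_Gh_j(\widehat G)=\mathbb E_G\nabla^jg^*(\widehat G)/j!.$$

Fix $j<q$, and let the bars refer to the observations used in $S_j$. Then
$$
y_{il}:=S_j^{(i,l)}-S_j=-\frac{U_i-\bar U}{n'-j-1}+\frac{V_l-\bar V}{m'-j-1}.
$$
By Lemma 1(a) and (5.2), $|y_{il}|_\infty\le C\tau n^{-1/2}\le1/\beta$. Averaging over $(i,l)$ gives the exact identities
$$
\operatorname{ave}(U_i-V_l-R)=S_j-R,\qquad\operatorname{ave}\{(U_i-V_l-R)\,y_{il}^{\mathrm T}\}=-\widetilde\Gamma_j .
$$
For any three indices $a_1,a_2,a_3$, Hölder's inequality and Lemma 1(b) give
$$
\operatorname{ave}|(U_i-V_l-R)_{a_1}\,y_{il,a_2}\,y_{il,a_3}|\le C\epsilon_3 .
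$$
A Taylor expansion of $h_{j+1}$ about $S_j$ now shows that
$$
e_j+h_j(S_j)=h_{j+1}(S_j)\cdot(S_j-R)-\nabla h_{j+1}(S_j):\widetilde\Gamma_j+\mathrm{Rem},
$$
with $|\mathrm{Rem}|_1\le C[h_{j+1}]_2\,\epsilon_3$. Combining this with (5.8), (5.6) and Lemma 1(b),
$$
|e_j|_1\le|\mathbb E_G\nabla^jg^*(\widehat G)|_1+C\sum_{s=1}^3[g^*]_{j+s}\,\epsilon_s .
$$

In (P), Lemma 3 gives $|e_j|_1\le\Lambda^{-1+o(1)}$. Since $|\widetilde\Theta_i|_\infty\le L^2$, it follows that $|W-g^*(S_0)|\le\Lambda^{-1+o(1)}\le1/\omega$. In (E) only $e_0$ occurs, and Lemma 2 gives $|e_0|\le C\omega^{-2}\le1/\omega$. ∎

Now assume $H_0$, condition on $\mathcal F$ and work on $\mathcal E$. By Lemma 1(a),
$$|\Theta|_\infty\le Cn^{1/2}\varpi^{1-1/r}=o(1).$$
Let $W^\circ$ be (2.3) with $\widehat\Theta_j$ in place of $\widetilde\Theta_j$.

The vector $S_j^{(i,l)}$ is independent of $(U_i,V_l,R)$ and has the law of $S_{j+1}$. The $\widehat\Theta_i$ are independent of one another and of $e_j$. By (5.3),
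$$
\mathbb E\,e_j[\widehat\Theta_1,\dots,\widehat\Theta_j]
=\mathbb E\,h_{j+1}(S_{j+1})[\Theta,\dots,\Theta]-\mathbb E\,h_j(S_j)[\Theta,\dots,\Theta].
$$
The sum over $j=0,\dots,q-1$ telescopes, so
$$
|\mathbb EW^\circ|=|\mathbb E\,h_q(S_q)[\Theta,\dots,\Theta]|\le[g^*]_q\,|\Theta|_\infty^q.\tag{5.9}
$$

On the event of Lemma 1(b) we have $W=W^\circ$. Lemma 4 and (2.1) then show that no clipping occurs in (V), so $\varphi=\alpha+\lambda(1/\omega)W^\circ$. Off that event, $|W^\circ|\le n^{q+1}$ by Lemma 1(a), (5.6) and Lemmas 2 and 3. Removing the conditioning gives
$$
|\mathbb E\varphi-\alpha|\le C\,\big(\sup\nolimits_{\mathcal E}[g^*]_q\big)\,(n^{1/2}\varpi^{1-1/r})^q+Cn^{q+1}(pn)^{-A}.
$$
In (P), the first term is at most $n^{-q(r/2-1)+o(1)}$. In (E), it is at most $Cn\exp(-3\kappa\omega L/16)$. Since $A$ is arbitrary, the theorem follows. ∎

### 5.4 Proof of Theorem 2

**Lemma 5.** *Let $G_1,G_2$ be centered Gaussian vectors of the same dimension, at most $2d$. Suppose that $G_1$ has unit variances and that the covariance matrices differ entrywise by at most $\Delta=o(L^{-2})$. If $|\theta_1-\theta_2|_\infty+|t_1-t_2|=o(L^{-1/2})$, then*
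$$
\mathbb P(|G_1+\theta_1|_\infty\le t_1)-\mathbb P(|G_2+\theta_2|_\infty\le t_2)\to0 .
$$
*If $G_2$ also has unit variances, the upper $\alpha$-quantiles of $|G_1|_\infty$ and $|G_2|_\infty$ differ by $o(L^{-1/2})$.*

*Proof.* Let $\bar G_i=(G_i,-G_i)$. To each coordinate $a$ of $\bar G_1$, add an independent centered normal variable with variance $\Delta+\operatorname{var}\bar G_{2a}-\operatorname{var}\bar G_{1a}\in[0,2\Delta]$. To all coordinates of $\bar G_2$, add one common $N(0,\Delta)$ variable. The resulting vectors have equal variances, and the second has the larger covariances. By Slepian's inequality, the second is at least as likely to lie below any given vector.

Outside an event of probability $1/n$, all the added variables are at most $C(\Delta L)^{1/2}$ in absolute value. Hence, for all $t$ and $\vartheta$,
$$
\mathbb P\{|G_2+\vartheta|_\infty>t+C(\Delta L)^{1/2}\}\le\mathbb P(|G_1+\vartheta|_\infty>t)+2/n .
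$$
The same holds with $G_1$ and $G_2$ exchanged. The first claim now follows from (F3).

Let $c_i$ be the quantile for $G_i$, and $z_\alpha$ that of $N(0,1)$. The Gaussian isoperimetric inequality gives $\mathbb P(|G_i|_\infty>c_i+s)\le\mathbb P\{N(0,1)>z_\alpha+s\}$ for $s\ge0$. This is at most $\alpha-2/n$ when $s=C_\alpha/n$. Therefore $|c_1-c_2|\le C(\Delta L)^{1/2}+C_\alpha/n$. ∎

*Parts (i) and (ii).* Condition on $\mathcal F$, work on $\mathcal E$, and put $T_a=\hat v_aS_{0,a}/v_a$. By Lemma 1 and its proof, $T$ is a sum of independent vectors with mean $\theta+o(L^{-1/2})$ and covariance $\Gamma+o(L^{-2})$, entrywise. Apply (F4) with $B=C\tau$ in (P), and with $B=C$ in (E). In both cases $B^2L^7/n\to0$. With Lemma 5 this gives
$$
\sup_t|\mathbb P(|T|_\infty\le t\mid\mathcal F)-\mathbb P(|G+\theta|_\infty\le t)|\to0.\tag{5.10}
$$
Lemma 1, (5.7), Lemma 5 and a union bound also give
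$$
|S_0|_\infty=|T|_\infty\{1+o(L^{-2})\},\qquad\hat c=c^*+o(L^{-1/2}),\qquad c^*\le\{2\log(2d/\alpha)\}^{1/2}.\tag{5.11}
$$
By Lemma 4, $\varphi=\alpha+g^*(S_0)+o_{\mathbb P}(1)$.

Let $q\ge3$. The isoperimetric inequality gives $\|f_+\|_2\to0$, so $\delta(g^{(2)})\to0$ by (F2). Thus $g^*=g^{(1)}+g^{(2)}+o(1)$ uniformly on $\mathbb R^d$. If $|T|_\infty>c^*+b_n$, then $f_+(S_0)=1$ by (5.7) and (5.11), and so $g^*(S_0)=1-\alpha+o(1)$. With (5.10), this proves the inequality in (i) for $q\ge3$. For $q\le2$ it follows from (ii). The last statement of (i) follows from $c^*\le\{2+o(1)\}(\log p)^{1/2}$, by considering a coordinate at which $|\theta_a|$ is largest.

Suppose next that $q\ge3$ and (C5) holds, and put $g=f-\alpha$. Define $\widehat G'$ from $\widehat G$ as $G'$ was defined from $G$. Applying (5.7) and Lemma 5 to the stacked vectors $(\widehat G,\widehat G')$ and $(G,G')$ gives
$$
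\mathbb E\,g(\widehat G)g(\widehat G')=\mathbb E\{1-f(\widehat G)\}\{1-f(\widehat G')\}-(1-\alpha)^2=\mathrm{St}(\Gamma)+o(1)\to0 .
$$
The operator $\mathcal P$ is self-adjoint with eigenvalues $2^{-j}$. Hence $\|\mathcal Pg\|_2^2\le\mathbb E\,g(\widehat G)g(\widehat G')$, and
$$\|\mathcal Tg\|_4^4\le K_q^2\|\mathcal Tg\|_2^2\le K_q^4\|\mathcal Pg\|_2^2\to0 .$$
So $\delta(g)\to0$, and $g^{(1)}=f-\alpha+o(1)$ uniformly. Since $f_+(1-f)=0$, we also have $g^*=f-\alpha+o(1)$ uniformly. For $q\le2$ this holds by definition.

In both cases, (5.7) and (5.11) show that $f(S_0)=I(|T|_\infty>c^*)$ unless $|T|_\infty$ is within $o(L^{-1/2})$ of $c^*$. That event has vanishing probability by (5.10) and (F3). Therefore
$$
\mathbb E\,|\varphi-I(|T|_\infty>c^*)|\to0,\tag{5.12}
$$
and (ii) follows from (5.10).

*Part (iii).* Here $np\varpi\to0$. With probability tending to one, no standardized observation exceeds $\tau^{1/2}/2$ in absolute value, and no clipping occurs in (I).

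Define $T^\circ$ like $T$, but from the whole samples and with the true means and standard deviations in place of $\hat\mu_k$ and $\hat\varsigma_k$. Bounds (5.4) and (5.5) hold for this deterministic clipping. Apply them to the whole sample, the main sample and the removed part.

All averages of $\xi_k$ are $O_{\mathbb P}(\eta)$, uniformly in $k$. Centering at the sample mean or at $\hat\mu_k$ therefore changes an average of $\xi_k\xi_\ell$ by $O_{\mathbb P}(\eta^2)$. The whole-sample and main-sample averages of $\xi_k\xi_\ell$ differ by $O_{\mathbb P}\{(n_0/n)(L/n_0)^{1/2}\}$. It follows that $T$, $T^\circ$ and $\{(\hat\sigma_{1,a}-\hat\sigma_{2,a})/v_a\}_a$, where $\hat\sigma$ denotes an empirical covariance, differ in $|\cdot|_\infty$ by
$$
O_{\mathbb P}\{n^{1/2}\eta^2+(Ln_0/n)^{1/2}\}=o_{\mathbb P}(L^{-1/2}).
$$

The empirical fourth moments of the $\xi_k$ are uniformly bounded with probability tending to one. Centering at the sample mean thus changes the mixed fourth moments by $O_{\mathbb P}(\eta)$. So the empirical versions of $v_a$ and $\Gamma$ are $v_a\{1+o_{\mathbb P}(L^{-2})\}$ and $\Gamma+o_{\mathbb P}(L^{-2})$, uniformly over entries. Lemma 5 gives $c_\alpha=c^*+o_{\mathbb P}(L^{-1/2})$. By (5.10) and (F3),
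$$
\Psi_\alpha=I(|T^\circ|_\infty>c^*)=I(|T|_\infty>c^*)\quad\text{with probability tending to one.}\tag{5.13}
$$
The derivation of (5.13) did not use (C5). Since $\mathbb P(\Phi_{q,\alpha}\neq\Psi_\alpha)=\mathbb E|\varphi-\Psi_\alpha|$, part (iii) follows from (5.12) and (5.13). ∎

### 5.5 Proof of Theorem 3

Let $P,Q$ be the two given laws, in coordinates where both have mean zero and a common covariance matrix $\Sigma$ with unit diagonal. Choose an integer $l_0\ge1$ with $2^{-l_0}<\limsup\mathrm{St}(\Gamma)$. Put
$$
N=n+m,\qquad J=N^{l_0},\qquad B=(pN^{l_0+1})^{1/2},\qquad t_0=(NJB)^{-2r}.
$$
Since $p$ is polynomial in $n$, we can fix $A$ such that $t_0^{-l_0}n^{-A}\le1/J$.

Suppose that a test with rejection probability $\varphi$ has the stated accuracy and that $\mathbb E|\varphi-\Psi_\alpha|\to0$. Averaging over permutations within each sample preserves both properties. We may therefore assume that $\varphi$ is symmetric in each sample.

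*Step 1: perturbations that preserve $H_0$.* Let $|x|_\infty\le B$, and let $D_x$ be the point mass at $x$. Let $P^+$ be the law of $(1+J)^{1/2}X$ for $X\sim P$. Let $M_x$ be uniform on the two points $\pm\{J(1+J)\}^{1/2}x$. Consider the pair of signed measures
$$
\Big(D_x-P+J^{-1}(D_{-Jx}+P^+-2P),\ \ J^{-1}(M_x-Q)\Big).\tag{5.14}
$$
Both have total mass zero, first moment zero and second moment $(1+J)xx^{\mathrm T}-J^{-1}\Sigma$. Both have total variation at most 6. For a point attached to the second sample, exchange the roles of $P$ and $Q$.

Take $l_1$ points for the first sample and $l_2$ for the second, with $1\le l=l_1+l_2\le l_0$. Add their pairs to $(P,Q)$ with weights $t_1,\dots,t_l\in[0,t_0]$. The result is a pair of probability laws with zero means and equal covariance matrices. Moments of order at most $2r$ change by at most $Ct_0(JB)^{2r}\to0$. So (C1) and (C3) hold with constants $2K$ and $c/2$. The rejection probability $H(t)$ under this pair therefore satisfies $|H(t)-\alpha|\le Cn^{-A}$ on $[0,t_0]^l$.

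*Step 2: the low-order Hoeffding components of $\varphi$ vanish.* The perturbed laws are affine in $t$. Every derivative of $H$ of order $l+1$ is thus at most $(6N)^{l+1}$ in absolute value on the cube. Taking the mixed finite difference over its vertices gives
$$
|\partial_1\cdots\partial_lH(0)|\le Ct_0^{-l}n^{-A}+CN^{l+1}t_0\le CN^l/J .
$$
Deleting the terms with factor $J^{-1}$ in (5.14) changes this derivative by at most $CN^l/J$. What remains is
$$
\frac{n!}{(n-l_1)!}\,\frac{m!}{(m-l_2)!}\,\varphi_{l_1,l_2},
$$
where $\varphi_{l_1,l_2}$ is the Hoeffding component of $\varphi$ at the chosen points. That is, it is the integral of $\varphi$ with $D_x-P$ or $D_x-Q$ in the chosen positions, and $P$ or $Q$ elsewhere.

Hence $|\varphi_{l_1,l_2}|\le C/J$ whenever all the points satisfy $|x|_\infty\le B$. Always $|\varphi_{l_1,l_2}|\le2^l$, and an observation violates $|x|_\infty\le B$ with probability at most $p/B^2$. So, for $1\le l\le l_0$,
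$$
w_l:=\sum_{l_1+l_2=l}\binom n{l_1}\binom m{l_2}\mathbb E\varphi_{l_1,l_2}^2\le CN^l(J^{-2}+pB^{-2})\le C/N .
$$

*Step 3: conclusion.* Keep the first $\lfloor n/2\rfloor$ and $\lfloor m/2\rfloor$ observations, and replace the others by independent copies. Mark statistics of the new data with a prime. The Hoeffding components are orthogonal, and $\sum_{l\ge1}w_l=\operatorname{var}\varphi\le1$. A fraction at most $2^{-l}$ of the components of each type $(l_1,l_2)$ involve only retained observations. Therefore
$$
\operatorname{cov}(\varphi,\varphi')\le\sum_{l\ge1}2^{-l}w_l\le2^{-l_0}+o(1).
$$

On the other hand, $(T^\circ,T^{\circ\prime})$ is a sum of independent vectors. Its mean is $o(L^{-1/2})$, and its covariance is within $o(L^{-2})$ of that of $(G,G')$. By (5.13), (F4) and Lemma 5, $\operatorname{cov}(\varphi,\varphi')=\mathrm{St}(\Gamma)+o(1)$. This contradicts the choice of $l_0$. ∎

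### 5.6 Proof of Proposition 1

We use the hypercontractive method described by Chatterjee (2014). In this proof only, take $\phi=\log d$, $\beta=\log^2d$ and $f=f_{c^*}$. By (5.7) and (F3), $\mathbb E|f(G)-I(|G|_\infty>c^*)|\to0$.

The Hermite expansion gives $\operatorname{cov}\{f(G),f(G_\rho)\}=\sum_{j\ge1}\rho^jw_j$, where $w_j\ge0$ and $\sum_jw_j\le1$. If this tends to zero for $\rho=\varepsilon$, then each $w_j\to0$, and it tends to zero for $\rho=1/2$ as well. It therefore suffices to treat $\rho=\varepsilon$.

Write $D=d^{1/2-\varepsilon}$. Each index has absolute correlation above $1/\log d$ with at most $D\log d$ indices. A greedy choice gives at least $d/(D\log d)$ indices whose pairwise correlations are at most $1/\log d$. Slepian's comparison with an equicorrelated vector yields
$$
c^{*2}/2\ge\{1/2+\varepsilon-o(1)\}\log d .
$$

Put $u_a=\pi_aI(F\ge c^*)$, so that $|\partial_af|\le C\phi u_a$. Since $c^*\le\beta$,
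$$
u_a(x)\le\min\{1,2e^{\beta(|x_a|-c^*)}\}\le2e^{c^*(|x_a|-c^*)}.
$$
Thus $\bar u_a=\mathbb Eu_a(G)$ satisfies $\bar u_a\le4e^{-c^{*2}/2}\le d^{-1/2-\varepsilon+o(1)}$, and $\sum_a\bar u_a\le1$. Gaussian integration by parts and (F2) now give
$$
\begin{aligned}
\operatorname{cov}\{f(G),f(G_\varepsilon)\}
&=\int_0^\varepsilon\sum_{a,b}\Gamma_{ab}\,\mathbb E\{\partial_af(G)\,\partial_bf(G_\rho)\}\,d\rho\\
&\le C\phi^2\sum_{a,b}|\Gamma_{ab}|(\bar u_a\bar u_b)^{1/(1+\varepsilon)}
\le C\phi^2D\,\big(\max_a\bar u_a\big)^{(1-\varepsilon)/(1+\varepsilon)}.
\end{aligned}
$$
This tends to zero, because $(1/2+\varepsilon)(1-\varepsilon)>(1/2-\varepsilon)(1+\varepsilon)$. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27**, 1115–1122.

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probability Theory and Related Fields* **84**, 297–322.

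Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* **90**, 5–43.

Cai, T. T., Liu, W., and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *Journal of the American Statistical Association* **108**, 265–277.

Chang, J., Zhou, W., Zhou, W.-X., and Wang, L. (2017). Comparing large covariance matrices under weak conditions on the dependence structure and its application to gene clustering. *Biometrics* **73**, 31–41. arXiv:1505.04493.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* **41**, 2786–2819.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* **45**, 2309–2352.

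Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

de Leeuw, K., Kahane, J.-P., and Katznelson, Y. (1977). Sur les coefficients de Fourier des fonctions continues. *Comptes Rendus de l'Académie des Sciences de Paris, Série A* **285**, 1001–1003.

Götze, F. (1991). On the rate of convergence in the multivariate CLT. *Annals of Probability* **19**, 724–739.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics* **5**, 278–291.

Kock, A. B. and Preinerstorfer, D. (2025). High-dimensional Gaussian and bootstrap approximations for robust means. Preprint.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

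*Leave-one-out testing by betting* (2027). arXiv:2612.40567.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics* **40**, 908–940.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* **12**, 211–227.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* **28**, 756–778.

Schott, J. R. (2007). A test for the equality of covariance matrices when the dimension is large relative to the sample sizes. *Computational Statistics and Data Analysis* **51**, 6535–6542.

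Shu, H. and Zhu, T. (2026). High-dimensional two-sample covariance testing with null-preserving transformations. arXiv:2610.11249.

Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.
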